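# Privacy of Random-Walk Learning with Exact and Quantized Second Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what a client learns about its peers when a random walk delivers Adam's second moment along with the model. For noisy SGD on smooth convex losses, the advantage of an observer in detecting an update made $\ell$ steps earlier decays as $\ell^{-1/2}$. We show that Adam without momentum obeys a different law. With $H=1/(1-\beta_2)$, its worst-case advantage is $\min\{\ell,H\}^{-1/4}$, up to logarithmic factors. We then consider stochastic rounding of the second moment in the log domain, which was proposed to save communication. For any fixed number of bits, it lowers the advantage to $\tilde O(\min\{\ell,H\}^{-1/2})$ without additional gradient noise. The lower bound holds in two dimensions, and the upper bounds depend only polylogarithmically on the dimension.

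## 1 Introduction

In random-walk learning, a model travels between clients, each of which updates it and forwards it to a neighbor. A client sees the model only when the walk visits it, so the noise added by the intervening clients helps to hide any earlier update. This is the basis of network differential privacy [4, 5].

Existing guarantees of this kind concern SGD, where the message is just the model. Triastcyn, Reisser and Louizos [1] run Adam [2] along the walk instead. The second moment must then travel too, and they reduce its cost by rounding it stochastically in the log domain. They leave the privacy of such optimizers to future work.

We ask how much the transmitted second moment reveals, and whether the answer depends on its precision. One might expect it to be harmless: it is a long average of squared noisy gradients, and as $\beta_2\to1$ it hardly affects the model. It turns out that later clients can repeatedly copy an earlier update from the model into this average, even when every loss is convex. Our contributions are the following:

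- we prove privacy amplification by iteration for Adam with its whole state revealed, with privacy parameter $\tilde O(\min\{\ell,H\}^{-1/4})$;
- we give a matching lower bound for every fixed noise level, so both the exponent $1/4$ and the saturation at $H$ are sharp;
- we prove that log-domain stochastic rounding on a fixed grid improves the exponent to $1/2$, which recovers the rate of SGD for $\ell\le H$.

## 2 Related Work

Privacy amplification by iteration is due to Feldman et al. [3] and was sharpened in [6, 7, 8]. Cyffers and Bellet [4] studied a token on a directed ring and on the complete graph, and Cyffers et al. [5] treated general graphs. These analyses of SGD need a non-expansive update followed by additive noise. Adam has neither property, since its metric changes and the same noise enters the model and the moment. Without convexity, amplification can fail already for SGD [9, 10]. Our lower bound uses only convex losses.

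Private adaptive methods [11, 12, 13] are usually analyzed by treating the optimizer as post-processing of all noisy gradients. That gives a bound which does not decrease with $\ell$. Tang et al. [13] observed that the noise dominates the second moment, so that private Adam behaves much like private SGD. Our results separate the two in terms of privacy. One ingredient of our construction, inflating the second moment in order to change the drift, comes from Reddi et al. [14].

Quantized optimizer states have been studied for their cost and convergence [1, 15, 16], where rounding is a source of error. Randomized quantization of *gradients* is a known privacy mechanism [17]. Here neither the gradients nor the model are quantized, and the rounding protects the step sizes.

Our upper bounds use coupling by change of measure [18]. The idea of steering two runs close together when the noise is degenerate is familiar from ergodic theory [19].

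## 3 Private Learning via a Random Walk

We condition on the path of the walk and on the minibatch indices, and write $f_t:\mathbb R^D\to\mathbb R$ for the loss used at step $t$. The Metropolis–Hastings walk of [1] depends on the data only through the dataset sizes, so replacing records does not change its law.

**The update** Let $z_t\sim\mathcal N(0,I)$ be independent, with operations on vectors taken coordinatewise. Step $t$ is

$$g_t=\nabla f_t(w_{t-1})+\sigma z_t,\qquad \tilde v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad w_t=w_{t-1}-\frac{\eta\,g_t}{\sqrt{\tilde v_t}+\epsilon_0}.\tag{1}$$

At full precision, $v_t=\tilde v_t$. As in the analysis of [1], there is no momentum and no bias correction.

**The observer** Two runs start from the same state $(w_{-1},v_{-1})$. They use different losses $f_0,f_0'$ at step $0$ and the same losses afterwards. The observer receives $(w_\ell,v_\ell)$, and its *advantage* is the total variation (TV) distance between the two laws of this message. The laws $P,P'$ are *$(\varepsilon,\delta)$-indistinguishable* if $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$, and likewise with $P,P'$ exchanged.

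## 4 Random Walk with a Visible Second Moment

### 4.1 Quantizing the state

Let $C$ bound the gradient norm and put $V=2C^2/\sigma^2+7$. The $b$-bit grid has $2^b$ levels from $\sigma^2/2$ to $V\sigma^2$, equally spaced in the log domain. The quantizer $Q$ clips its input to this range and rounds it randomly to an adjacent level, preserving the expected logarithm. Coordinates are rounded independently, and the quantized algorithm sets $v_t=Q(\tilde v_t)$ after every step. This is the rounding of [1], with public endpoints in place of the minimum and maximum of the tensor.

### 4.2 Privacy analysis

We use three assumptions. The proofs are in Appendix A.

**Assumption 1** (Convex losses). *Every loss is convex and $L$-smooth, and its gradient has Euclidean norm at most $C$.*

**Assumption 2** (Hyperparameters). *$0<\eta\le\sigma/(2L)$, $0\le\epsilon_0\le\sigma$, and $H=1/(1-\beta_2)\ge2$.*

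**Assumption 3** (Range of the moment). *The entries of $v_{-1}$ lie in $[\sigma^2/2,V\sigma^2]$, and on the grid in the quantized case.*

The last assumption is automatic under quantization. At full precision, the noise enforces it with high probability.

**Lemma 4.1.** *If training starts with all entries of $v$ equal to $\sigma^2$, then at any given step Assumption 3 fails with probability at most $2De^{-H/16}$.*

Let $\mathsf A(\ell)$ be the supremum of the advantage over all losses and initial states satisfying these assumptions. Define $\mathsf A_b(\ell)$ in the same way for $b$ bits. Both are non-increasing in $\ell$, by post-processing.

**Theorem 4.1.** *There is a constant $K$, depending only on $C/\sigma$, with the following property. Let $\ell\ge1$, $n=\min\{\ell,H\}$, $\delta\in(0,1)$ and*

$$\varepsilon=K\log^K(3Dn/\delta)\;n^{-1/4}.$$

*If $\varepsilon\le1$, the two full-precision messages are $(\varepsilon,\delta)$-indistinguishable. In particular, $\mathsf A(\ell)=\tilde O(n^{-1/4})$.*

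Amplification therefore survives the release of the optimizer state. The next theorem shows that the slower rate is unavoidable.

**Theorem 4.2.** *There are $c_0,n_0>0$, depending only on $C/\sigma$ and $\eta L/\sigma$, such that for $D\ge2$ and $n=\min\{\ell,H\}\ge n_0$,*

$$\mathsf A(\ell)\ge c_0\,n^{-1/4}.$$

The exponent has a simple explanation. Convexity bounds the sum of the *squared* differences between the gradients of the two runs. It thus allows $k$ differences of size $k^{-1/2}$, with varying signs that cancel in the model. When each is superimposed on a gradient of constant size and the same sign, squaring turns them into a total difference of $\sqrt k$ in $Hv$. The noise in $Hv$ has size $\sqrt n$, while the noise added to the model during these steps limits the advantage to $k^{-1/2}$. The two limits balance at $k=\sqrt n$.

We now turn to the quantized algorithm.

**Theorem 4.3.** *There are $c_0,K>0$, depending only on $C/\sigma$, such that for all $b\ge1$ with $n=\min\{\ell,2^{-b}H\}\ge1$,*

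$$c_0\,\ell^{-1/2}\le\mathsf A_b(\ell)\le K\log^K(3Dn)\;n^{-1/2}.$$

A rounded moment changes level only rarely, and the two runs make these changes at almost the same rates. They can therefore share one sequence of step sizes at a small statistical cost.

## 5 Comparison

Table 1 collects the bounds for a fixed noise multiplier $\sigma/C$, normalized step size $\eta L/\sigma$ and bit width. In particular, $\mathsf A_b(\ell)=\tilde O(\mathsf A(\ell)^2)$ throughout the range of Theorem 4.2.

Table 1: Worst-case advantage after $\ell$ intervening steps.

| Method | $\ell\le H$ | $\ell>H$ |
|---|---|---|
| SGD [3] | $\Theta(\ell^{-1/2})$ | $\Theta(\ell^{-1/2})$ |
| Adam, bound from post-processing | $O(1)$ | $O(1)$ |
| Adam, full precision | $\tilde\Theta(\ell^{-1/4})$ | $\tilde\Theta(H^{-1/4})$ |
| Adam, quantized | $\tilde\Theta(\ell^{-1/2})$ | $\tilde O(H^{-1/2})$ |

**Whole walks** The upper bounds apply on any graph. Let $\ell_j$ be the number of steps between the $j$-th update of a client and the next message to the observer. Replacing these updates one at a time and using Lemma 4.1 bounds the advantage of the observer's entire view by $\mathbb E\sum_j(\mathsf A(\ell_j)+2De^{-H/16})$. With quantization the bound is $\mathbb E\sum_j\mathsf A_b(\ell_j)$.

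**Scope of the lower bound** Theorem 4.2 prescribes the order of the losses. It applies to a directed ring and to any guarantee that holds conditionally on every path. Hiding a random path may give further privacy on particular graphs.

## 6 Conclusion

We determined, up to logarithms, how fast random-walk Adam hides an update from a peer that receives its state. The full-precision moment reduces the exponent from $1/2$ to $1/4$, and coarse stochastic rounding restores it. The results are asymptotic, and the constants are not intended for numerical privacy accounting. We do not know whether Theorem 4.3 is tight when $\ell\gg2^{-b}H$. Momentum and data-dependent grid endpoints also remain open.

# Appendix

## A Privacy proofs

Rescaling the model by $\eta$ and the gradients by $\sigma$, we assume $\sigma=\eta=1$. The losses are then $\lambda$-smooth with $\lambda=\eta L/\sigma\le1/2$. Write $\beta=\beta_2$ and $h(v)=1/(\sqrt v+\epsilon_0)$. The letter $K$ denotes constants that may change from line to line. For fixed $v$, the update

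$$U(g)=g\,h(\beta v+g^2/H)$$

is odd and increasing in $g$.

### A.1 Proof of Lemma 4.1

Count steps from the start of training. In one coordinate, $Hv_t=H\beta^t+\sum_{j<t}\beta^jg_{t-j}^2$. Conditionally on the past, $\mathbb Ee^{-sg^2}\le(1+2s)^{-1/2}\le e^{-s+s^2}$ for $s\ge0$. Hence $\mathbb Ee^{-Hv_t/4}\le e^{-3H/16}$, and $\Pr(v_t<1/2)\le e^{-H/16}$.

Also $v_t\le1+2C^2+\frac2H\sum_j\beta^jz_{t-j}^2$. Since $\mathbb Ee^{sz^2}\le e^{2s}$ for $0\le s\le1/4$, the sum exceeds $3H$ with probability at most $e^{-H/4}$. A union bound over the coordinates finishes the proof. ∎

### A.2 Tools for the upper bounds

Let $n\le\min\{\ell,H\}$ be as in the theorem being proved, and let $\Lambda=\log(3Dn/\delta)$. Constants here depend only on $C$, and $\tilde O$ also hides fixed powers of $\Lambda$. By enlarging the constant in the theorem, we may assume that $\Lambda$ is large and that $n$ exceeds any given quantity of size $\tilde O(1)$.

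**The shadow run** Alongside the first run we build a *shadow* $(w_t',v_t')$. It applies (1) to the gradients $g_t'=g_t+a_t$, with $a_t$ chosen below. Put

$$x_t=w_t'-w_t,\quad r_t=H(v_t'-v_t),\quad h_t=h(v_t),\quad d_t=\nabla f_t(w_{t-1}')-\nabla f_t(w_{t-1}).$$

At step $0$ take $a_0=d_0=\nabla f_0'(w_{-1})-\nabla f_0(w_{-1})$. The shadow's gradients are those of the second dataset with noise $z_t'=z_t+a_t-d_t$.

Call step $t$ *regular* if $\|z_t\|_\infty\le2\sqrt\Lambda$ and $\|a_t\|\le2C+1$. The first condition holds for all $t\le n$ except with probability $\delta/8$. As long as all steps are regular, there is a $G=K\sqrt\Lambda$ such that all gradient entries are at most $G$ in absolute value and all moments lie in $[1/8,G^2]$. The lower bound uses $\beta^{n+1}\ge1/4$. In particular $1/(G+1)\le h_t\le3$.

We have

$$H(\tilde v_t'-\tilde v_t)=\beta r_{t-1}+a_t(g_t+g_t'),\tag{2}$$

$$x_t=x_{t-1}-h_{t-1}a_t+e_t,\qquad |e_t|\le\frac{K\Lambda}n\big(|a_t|+|r_{t-1}|\big).\tag{3}$$

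The coordinatewise bound in (3) holds because $h$ is Lipschitz on $[1/8,\infty)$ and

$$e_t=a_t\big(h_{t-1}-h(\tilde v_t)\big)-g_t'\big(h(\tilde v_t')-h(\tilde v_t)\big).$$

**Steering the model** For $1\le t\le k$, with $k\le n$ chosen later, set

$$a_t=d_t+u_t,\qquad u_t=\gamma_t\,\frac{x_{t-1}-h_{t-1}d_t}{h_{t-1}},\qquad\gamma_t=\frac1{k+1-t}.\tag{4}$$

Then $x_t=(1-\gamma_t)(x_{t-1}-h_{t-1}d_t)+e_t$, and in particular $x_k=e_k$. Define $N_t(x)^2=\sum_ix_i^2/h_{t,i}$. Convexity and smoothness give $\langle x_{t-1},d_t\rangle\ge2\|d_t\|^2$, so

$$N_{t-1}(x_{t-1}-h_{t-1}d_t)^2\le N_{t-1}(x_{t-1})^2-\|d_t\|^2.\tag{5}$$

**Lemma A.1.** *Suppose that nonnegative numbers satisfy $A_0=\tilde O(1)$, $\bar e=\tilde O(1/k)$, $B_t\le A_{t-1}$ and*

$$A_t\le(1+1/k)\Big((1-\gamma_t)\sqrt{A_{t-1}^2-B_t^2}+\bar e\Big),\qquad1\le t\le k.\tag{6}$$

*Then $\gamma_tA_{t-1}=\tilde O(1/k)$, using (6) only before step $t$, and $\sum_tB_t^2=\tilde O(1)$.*

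*Proof.* For $t<k$ we have $\gamma_{t+1}(1-\gamma_t)=\gamma_t$, and therefore

$$\gamma_{t+1}A_t\le(1+1/k)(\gamma_tA_{t-1}+\gamma_{t+1}\bar e).$$

Iterating gives $\gamma_{t+1}A_t\le3(A_0/k+\bar e(1+\log k))$. Thus all $A_t=\tilde O(1)$. Squaring (6) now gives $A_t^2\le A_{t-1}^2-B_t^2+\tilde O(1/k)$, which we sum. ∎

**Lemma A.2.** *Take two states with moments in $[1/8,G^2]$ and $\|x\|+\|r\|\le\omega:=2^{-\Lambda^2}$. After two full-precision steps with common losses, their laws are within $\delta/4$ in TV. If $r=0$ and the moments lie on the grid, the same holds after one quantized step.*

*Proof.* Interpolate linearly between the states with a parameter $\theta\in[0,1]$. Let $p_\theta$ be the joint density of the next two gradients $g=(g_1,g_2)$, and let $\Phi_\theta(g)=(w_2,Hv_2)$.

We work on the cube $\|g\|_\infty\le2G$. The map $\Phi_\theta$ acts on each coordinate separately. Its first and second partial derivatives are $\tilde O(1)$, and those involving $\theta$ are $\tilde O(\omega)$. The function $\log p_\theta$ is $\tilde O(D)$-Lipschitz in $g$ and $\tilde O(D\omega)$-Lipschitz in $\theta$.

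Up to sign, the Jacobian determinant in coordinate $i$ is

$$J_i=2g_{2,i}U'(g_{1,i})-2\beta g_{1,i}h(v_{2,i}).$$

Since $U'=h(v)+O(\Lambda/n)$, we have $\partial J_i/\partial g_{2,i}\ge1/(KG)$. Given $g_1$, the density of $g_{2,i}$ is at most $1$. With $\tau=e^{-2\Lambda}$, the set

$$\{\|g\|_\infty\le G,\ \min_i|J_i|\ge2\tau\}$$

therefore has probability at least $1-KDG\tau\ge1-\delta/16$. Let $\chi_\theta$ be a product of piecewise linear cutoffs that equals $1$ on this set and vanishes unless $\|g\|_\infty\le2G$ and $\min_i|J_i|\ge\tau$.

Put $Y=(\partial_g\Phi_\theta)^{-1}\partial_\theta\Phi_\theta$. For smooth $F$ with values in $[0,1]$, integration by parts gives

$$\frac d{d\theta}\int F(\Phi_\theta)\chi_\theta p_\theta=\int F(\Phi_\theta)\big[\partial_\theta(\chi_\theta p_\theta)-\operatorname{div}(\chi_\theta p_\theta Y)\big].$$

The bracket is at most $\tilde O(D^2\omega/\tau^2)\,p_\theta$ in absolute value. Since $D^2/\tau^2\le e^{6\Lambda}$, the derivative is at most $\delta/8$ in absolute value. Integrating over $\theta$ and removing the cutoffs proves the first claim.

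In the quantized case, take $\Phi_\theta(g_1)=w_1$, whose derivative in each coordinate has absolute value at least $1/(KG)$. Multiply $p_\theta$ by the probability of the new levels given $g_1$, and sum over the levels. These probabilities do not depend on $\theta$. Their derivatives in each coordinate of $g_1$ have absolute sum $\tilde O(1)$, because $2^{-b}H\ge1$. The same computation applies. ∎

### A.3 The upper bound at full precision

We prove Theorem 4.1 by steering first the model and then the moment.

**First phase** Use (4) with $k=\lfloor\sqrt n\rfloor$, and suppose $\|z_t\|_\infty\le2\sqrt\Lambda$ throughout. While the steps are regular, (2) gives $\|r_t\|=\tilde O(k)$, and (3) gives $\|e_t\|=\tilde O(k/n)=\tilde O(1/k)$. Also $N_t\le(1+K\Lambda/n)N_{t-1}$.

By (5), the numbers $A_t=N_t(x_t)$ and $B_t=\|d_t\|$ satisfy (6). Lemma A.1 gives $\|u_{t+1}\|=\tilde O(1/k)\le1$, so the next step is regular too. By induction the whole phase is regular.

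The second conclusion of the lemma and Cauchy–Schwarz give $\sum_{t\le k}\|a_t\|=\tilde O(\sqrt k)$. Returning to (2) and (3), we obtain

$$\sum_{t\le k}\|u_t\|^2=\tilde O(n^{-1/2}),\qquad\|r_k\|=\tilde O(n^{1/4}),\qquad\|x_k\|=\tilde O(n^{-3/4}).\tag{7}$$

**Second phase** We use $\lfloor n/4\rfloor$ blocks of two steps. Fix a block and a coordinate. Write $x,r,h$ for the values at its start, and use subscripts $1,2$ for its steps. With $\mu=\Lambda^4/n$, set

$$a_1=x/h-\mu rz_1,\qquad a_2=x_1/h_1,\qquad q=\max\{|r|,\ n|x|/\Lambda^2\}.$$

By (7), the vector of the values $q$ initially has norm $\tilde O(n^{1/4})$. We show inductively that it stays within twice its initial value, which also keeps the steps regular.

From (3) and $h/h_1=1+O(\Lambda/n)$,

$$x_1=h\mu rz_1+O(\Lambda q/n),\qquad a_2=\mu rz_1+O(\Lambda^{3/2}q/n),\qquad x_2=e_2=O(\Lambda q/n).$$

We also have $|x/h|=O(\Lambda^{5/2}q/n)$ and $a_1^2+a_2^2\le q/n$. Applying (2) twice gives

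$$r_2=(1-\mu\xi)\,r+O(\Lambda^3q/n),\qquad\xi=2z_1(g_1-g_2).$$

Here $|\mu\xi|\le1/2$ and $n|x_2|/\Lambda^2\le q/2$. One block therefore multiplies $q$ by at most $1-\mu\xi+K\Lambda^3/n$.

Condition on the past before the block. Then $\mathbb E[z_1g_1]=1$. Increasing $z_1$ decreases this coordinate of $w_1$ and leaves the others unchanged. By convexity it cannot increase the corresponding partial derivative of the next loss, so $\mathbb E[z_1g_2]\le0$. Hence $\mathbb E\xi\ge2$.

Since $|\xi|\le2|z_1|(2C+|z_1|+|z_2|)$, there is $s=1/K$ with $\mathbb Ee^{-s(\xi-1)}\le1$. By the maximal inequality for nonnegative supermartingales,

$$\xi^{(1)}+\dots+\xi^{(j)}\ge j-K\Lambda\tag{8}$$

for all numbers of blocks $j$ and all coordinates, except with probability $De^{-2\Lambda}\le\delta/8$.

It follows that $q^{(j)}\le2e^{-\mu j/2}q^{(0)}$, which closes the induction. At the end of the phase $\mu j/2\ge\Lambda^4/10$, so $\|x\|+\|r\|\le2^{-\Lambda^2}$.

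**Changing the noise** If the bound on $z_t$ or (8) ever fails, set $a_t=d_t$ from the next step on. In all cases $z_t'=(1+\kappa_t)z_t+u_t$ with predictable vectors $\kappa_t,u_t$.

In the first phase $\kappa_t=0$. In the second, $\|d_t\|\le\|x_{t-1}\|$ and the bounds above give $\|\kappa_t\|+\|u_t\|=\tilde O(n^{-3/4})$. Together with (7), we have surely

$$\sum_t\big(\|\kappa_t\|^2+\|u_t\|^2\big)=\tilde O(n^{-1/2}).\tag{9}$$

For scalars, with $s_\alpha=\alpha+(1-\alpha)(1+\kappa)^2$, the Rényi divergence is

$$D_\alpha\big(\mathcal N(u,(1+\kappa)^2)\,\|\,\mathcal N(0,1)\big)=-\log(1+\kappa)-\frac{\log s_\alpha}{2(\alpha-1)}+\frac{\alpha u^2}{2s_\alpha}.$$

For $\alpha\ge2$ and $\alpha|\kappa|\le1/10$, this is at most $K\alpha(\kappa^2+u^2)$. Take $\alpha=n^{1/4}$.

The sequences $z$ and $z'$ generate the same filtration. The likelihood ratio of $z'$ against standard Gaussian noise, raised to the power $\alpha-1$, becomes a mean-one martingale after division by $\exp((\alpha-1)\sum_tD_{\alpha,t})$, where $D_{\alpha,t}$ are the conditional divergences. By (9), the total divergence is $D_\alpha=\tilde O(n^{-1/4})$.

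By Markov's inequality [20], every event $E$ satisfies $\Pr(z'\in E)\le e^\varepsilon\Pr(z\in E)+\delta/2$ with

$$\varepsilon=D_\alpha+\frac{\log(2/\delta)}{\alpha-1}=\tilde O(n^{-1/4}).$$

Finally, continue both the first run and the shadow with fresh noise until step $\ell$. At least two steps remain. By Lemma A.2 and the two failure probabilities $\delta/8$, their laws are within $\delta/2$ in TV. The shadow is the second run driven by $z'$, so the required inequality follows. Exchanging the runs gives the other one. Taking $\delta=1/(2n)$ gives the bound on $\mathsf A(\ell)$. ∎

### A.4 The lower bound at full precision

We prove Theorem 4.2. It suffices to take $D=2$. Constants now depend on $C$ and $\lambda$. They do not depend on the parameters $A,B$ below. We choose $A$, then $B$, then $n_0$ sufficiently large.

We construct two sequences of losses, called the $+$ and $-$ branches, which differ in $m=O(n^{1/4})$ steps and which the observer can tell apart. Start from $w_0=0$ and $v_0=(1,1)$. Put $c=\min\{C,1\}/4$ and $p_t=\nabla f_t(w_{t-1})$. All our losses will satisfy $\|p_t\|\le4c$. Some depend on independent random signs, which we fix at the end.

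**Separating drift and noise** Define $\bar v_0=(1,1)$ and $\bar v_t=\beta\bar v_{t-1}+(1+p_t^2)/H$. Then $\bar v_t\in[1,2]^2$ and $h(\bar v_t)\in[1/3,1]^2$. Write

$$w_t=w_{t-1}-h(\bar v_{t-1})(p_t+z_t)+\rho_t,\qquad M_t=\sum_{j\le t}\big(\rho_j-h(\bar v_{j-1})z_j\big).$$

We call $-h(\bar v_{t-1})p_t$ the drift, so that $w_t$ is the accumulated drift plus $M_t$.

**Lemma A.3.** *In each coordinate, $\nu_t=v_t-\bar v_t$ satisfies $\mathbb E\nu_t^2\le K\min\{t,H\}/H^2$, and $\mathbb E\rho_t^2\le K/H$. With probability at least $0.99$,*

$$\|M_t\|\le K(H+t)/\sqrt H\quad\text{for all }t.\tag{10}$$

*Proof.* We have $\nu_t=\beta\nu_{t-1}+\xi_t/H$, where $\xi_t=z_t^2-1+2p_tz_t$ are martingale differences with bounded fourth moments. This gives the first bound, and Burkholder's inequality gives $\mathbb E\nu_t^4\le K/H^2$.

Next, $\rho_t=g_t(h(\bar v_{t-1})-h(v_t))$. If $v_t\ge1/2$, then $|\rho_t|\le K|g_t|(|\nu_t|+1/H)$. Otherwise $|\nu_t|\ge1/2$ and $|\rho_t|\le|g_t|+\sqrt H$. In both cases

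$$|\rho_t|\le K\big((1+g_t^2)/\sqrt H+\sqrt H\,\nu_t^2\big),$$

which gives the second bound.

Squaring and summing the recursion for $\nu$ yields $\sum_{j\le t}\nu_j^2\le\sum_{j\le t}(2\beta\nu_{j-1}\xi_j+\xi_j^2/H)$. Up to a constant, each coordinate of $M_t$ is thus bounded by $t/\sqrt H$ plus the absolute values of the martingales

$$\sum_{j\le t}h(\bar v_{j-1})z_j,\qquad\sum_{j\le t}\sqrt H\,\nu_{j-1}\xi_j,\qquad\sum_{j\le t}(z_j^4-3)/\sqrt H.$$

Their increments have second moments at most $K$. By the Hájek–Rényi inequality for martingales, the probability that one of them ever exceeds $R(H+t)/\sqrt H$ in absolute value is at most $\sum_tKH/(R^2(H+t)^2)\le K/R^2$. ∎

**Copying the model into the moment** Let $X$ and $Y$ be the sum and the difference of the two coordinates of $w$. Let $\varphi$ be convex with $\varphi'(u)=\min\{1,\max\{0,\lambda u\}\}$. A *probe* of length $k\le H$ and center $X_*$ consists of $k$ steps with losses

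$$f_t=c\,\varphi\big(\theta(X-X_*)+s_tY\big),\qquad\theta=k^{-1/2},$$

where the $s_t$ are independent uniform signs. These losses are convex and $\lambda$-smooth.

Write $\alpha_t\in[0,1]$ for the value of $\varphi'$ at step $t$, so that $p_t=c\alpha_t(\theta+s_t,\theta-s_t)$. A probe ending at time $t'$ contributes $R_i/H$ to $\bar v_{t',i}$, where $R_i=\sum_t\beta^{t'-t}p_{t,i}^2$. We always have $|R_1-R_2|\le4c^2\sqrt k$.

**Lemma A.4.** *Fix $K_0$ and a sign $\pm$. Let $E$ be an event determined before the probe, on which its initial state satisfies*

$$\pm(X-X_*)\ge2A\sqrt k,\qquad|Y|\le K_0\sqrt k,\qquad|\bar v_1-\bar v_2|\le\theta.$$

*For $A$ and $k$ large, the following hold on $E$ outside an event of probability $0.01$. At the end of the probe, $\pm(X-X_*)\ge A\sqrt k$ and $|Y|\le K\sqrt k$, with $K$ allowed to depend on $K_0$. Moreover, both $R_i\ge c^2k/16$ for the sign $+$, and both $R_i\le c^2k/64$ for the sign $-$.*

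*Proof.* All expectations are restricted to $E$. Write $h_i=h(\bar v_{t-1,i})$. Throughout the probe $|h_1-h_2|\le K\theta$. The drift of $X$ is $-c\alpha_t(\theta(h_1+h_2)+s_t(h_1-h_2))$, which is $O(\theta)$. By Lemma A.3 and Doob's inequality, the largest displacement of $X$ has expectation at most $K\sqrt k$. It is therefore at most $A\sqrt k$, except with probability $K/A$.

The drift of $Y$ is $-c\alpha_ts_t(h_1+h_2)+O(\theta)$. Let $\pi_t$ be the average of $s_tY_{t-1}\alpha_t$ over $s_t$. Since $\varphi'$ is non-decreasing, $\pi_t\ge0$. Apply $2|Yy|\le Y^2/k+ky^2$ to the terms $O(\theta)$ and $\rho_t$. This gives

$$\mathbb EY_t^2\le(1+1/k)\,\mathbb EY_{t-1}^2+K-c\,\mathbb E\pi_t.$$

Hence $\mathbb EY_t^2\le Kk$ and $\sum_t\mathbb E\pi_t\le Kk$. The bound on $Y$ follows from Markov's inequality.

Consider the steps taken before $X$ has moved by more than $A\sqrt k$. For the sign $-$, $\alpha_t>0$ implies $s_tY_{t-1}\ge A$. The sum of $\alpha_t$ over these steps thus has expectation at most $Kk/A$. Except with probability $K/A$ it is at most $k/256$, and then $R_i\le c^2k/64$.

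For the sign $+$ and $A\ge1/\lambda$, we have $\alpha_t=1$ whenever $s_tY_{t-1}\ge0$. The latter event has conditional probability at least $1/2$, so it occurs at least $0.4k$ times except with probability $e^{-k/50}$. As $\beta^k\ge1/4$, we get $R_i\ge0.1(1-\theta)^2c^2k\ge c^2k/16$. ∎

**The two branches** Let $k=\lceil B\sqrt n\rceil$ and $m=\lceil6A\sqrt k/c\rceil$. The $\pm$ branch uses the loss $\mp cX$ in its first $m$ steps. All later losses are common to both branches.

The accumulated drift of $\pm X$ is at least $4A\sqrt k$, that of $Y$ is zero, and $\mathbb E\|M_m\|\le K\sqrt m=o(\sqrt k)$. The value $\bar v_m$ is deterministic, and is the same in both coordinates and both branches. The hypotheses of Lemma A.4 with $X_*=0$ thus hold with probability at least $0.99$. We apply a probe of length $k$.

**The case $\ell\le H$** Use zero losses until time $T=m+\ell$. In the first coordinate,

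$$Hv_{T,1}=\text{const}+\beta^{\ell-k}R_1+H\nu_{T,1},$$

with the same constant in both branches. The ranges of the middle term in the two branches are separated by at least $3c^2k/256$. The last term has second moment at most $Kn$. For $B$ large, a threshold on $v_{T,1}$ identifies either branch with probability at least $0.9$.

**The case $\ell>H$** Now $n=H$, and the moment will forget the probe. We add three stages that store its outcome permanently in the model. We work on the event (10).

*Transfer.* Apply the loss $cX$ for $\lfloor H\rfloor$ steps. After $j$ of them, $\bar v_i=y_j+\beta^jR_i/H$, where $y_j$ is deterministic and common to both branches. The drift of coordinate $i$ sums to $W(R_i)$, where

$$W(R)=-c\sum_{j<\lfloor H\rfloor}h(y_j+\beta^jR/H),\qquad1/K\le W'\le K\ \text{ on }[0,k].$$

Before this stage $|X|+|Y|\le K\sqrt H$. Let $X_*=2W(c^2k/32)$. At its end, (10) gives, for $B$ large,

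$$\pm(X-X_*)\ge k/K-K\sqrt H\ge2A\sqrt H,\qquad|Y|\le K\sqrt H,\qquad|\bar v_1-\bar v_2|\le H^{-1/2}.$$

*Second probe.* Apply a probe of length $\lfloor H\rfloor$ and center $X_*$. It ends at a time $t_0\le3H$. The first probe contributes only $O(k/H)=o(1)$ to $\bar v_{t_0}$. By Lemma A.4, there is a deterministic $u_*\in[1,2]$ such that, with $\kappa=c^2/64$ and except with probability $0.01$,

$$\bar v_{t_0,i}\ge u_*+\kappa\ \text{ in the $+$ branch},\qquad\bar v_{t_0,i}\le u_*\ \text{ in the $-$ branch}.$$

At that time we also have $\pm(X-X_*)\ge A\sqrt H/2$, $|Y|\le K\sqrt H$ and $|\bar v_1-\bar v_2|\le K/\sqrt H$.

*Storage.* Starting from $u_{t_0}=u_*$ and $\bar X_{t_0}=X_*$, define the deterministic sequences

$$u_t=\beta u_{t-1}+(1+c^2)/H,\qquad\bar X_t=\bar X_{t-1}-c\,h(u_{t-1})-c\,h(u_{t-1}+\kappa/2).$$

For a small constant $\theta_0$ and all $t>t_0$, use the loss

$$f_t=cX+c\,\varphi\big(\theta_0(X-\bar X_{t-1})+(-1)^tY\big).$$

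We claim that $\varphi'$ always equals $1$ in the $+$ branch and $0$ in the $-$ branch. Suppose this holds through step $t=t_0+j$.

In the $-$ branch, $p=(c,c)$, so $\bar v_i\le u$ at all these times. The drift of $X-\bar X$ is at most $-c(h(u)-h(u+\kappa/2))\le-1/K$ per step.

In the $+$ branch, the two entries of $p_t$ are $c(1+\theta_0\pm(-1)^t)$. Each square is a constant of at least $2c^2$ plus an alternating term. Therefore

$$\bar v_{t,i}-u_t\ge\beta^j\kappa+(1-\beta^j)c^2-K/H\ge\kappa/2.$$

The non-alternating drift of $X-\bar X$ is at least $c(h(u)-h(u+\kappa/2))-2c\theta_0$. We fix $\theta_0$ so that this is at least $1/K$. The alternating drifts of $X$ and $Y$ sum to $O(1+j/H)$, because $h(\bar v)$ changes by $O(1/H)$ per step.

In both branches $|\bar v_1-\bar v_2|\le K/\sqrt H$ persists, so the non-alternating drift of $Y$ is $O(H^{-1/2})$ per step. Combining these facts with (10),

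$$\pm(X_t-\bar X_t)\ge\frac{A\sqrt H}2+\frac jK-\frac{K(H+j)}{\sqrt H},\qquad|Y_t|\le\frac{K(H+j)}{\sqrt H}.$$

For $A$ and $H$ large, this gives $\pm\theta_0(X_t-\bar X_t)\ge|Y_t|+1/\lambda$ for every $j\ge0$. The claim thus holds at step $t+1$.

Consequently, at $T=\max\{t_0,m+\ell\}$ the sign of $X_T-\bar X_T$ identifies either branch with probability at least $0.9$.

**From $m$ updates to one** In both cases, the two joint laws of the signs $(s_t)$ and the state at time $T$ are at least $1/2$ apart in TV. Change the first $m$ losses one at a time. Two consecutive hybrids are at least $1/(2m)$ apart. They differ at a single step, which is followed by at least $\ell$ common steps.

Condition on the signs and on the state before that step, which have the same law in both hybrids. This state has $v\ge\beta^m\ge1/2$. By Lemma A.3, it violates $v\le V$ with probability at most $Km/H^2\le1/(4m)$. Convexity of TV gives

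$$\mathsf A(\ell)\ge\frac1{4m}\ge c_0\,n^{-1/4}.\qquad∎$$

### A.5 The case of a quantized moment

We prove Theorem 4.3. We need a standard bound in terms of the Hellinger process (cf. [21]), and include its proof.

**Lemma A.5.** *Let $P,\tilde P$ be laws of a finite sequence of draws, with conditional densities $p_j,\tilde p_j$, and let $\mathfrak h_j=\int(\sqrt{p_j}-\sqrt{\tilde p_j})^2$. Let $I_j\in\{0,1\}$ be determined before draw $j$, and put $S=\mathbb E_P\sum_jI_j\mathfrak h_j$. Then*

$$\mathrm{TV}(P,\tilde P)\le P(\text{some }I_j=0)+9\sqrt S.$$

*Proof.* We may assume $S\le1$. Under $P$, the variable $y_j=\sqrt{\tilde p_j/p_j}-1$ has conditional mean $-\mathfrak h_j/2$ and conditional second moment at most $\mathfrak h_j$. So $\mathbb E|\sum I_jy_j|\le\sqrt S+S/2$ and $\mathbb E\sum I_jy_j^2\le S$. The probability that some $I_jy_j<-1/2$ is at most $4S$.

Now $\mathrm{TV}=\mathbb E_P(1-\prod(1+y_j)^2)_+$. Using $1-e^s\le-s$ and $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, this is at most $P(\text{some }I_j=0)+4S+2(\sqrt S+3S/2)$. ∎

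**Sharing the levels** Let $n=\min\{\ell,2^{-b}H\}$ and $\delta=1/n$. The log-spacing $\Delta=\log(2V)/(2^b-1)$ satisfies $\Delta\le K$ and $H\Delta\ge n$.

The shadow now copies the levels of the first run, so $v_t'=v_t$ and $r_t=0$. Use (4) with $k=\lfloor n/\Lambda^2\rfloor$, followed by $\lceil\Lambda^2\rceil$ steps with $\gamma_t=1$. Set $u_0=0$.

Let $P$ be the law of the draws $g_0,v_0,g_1,v_1,\dots$ of the first run during these steps. Both models and all controls are functions of these draws. Define $\tilde P$ by the conditional laws

$$g_t\sim\mathcal N(\nabla f_t(w_{t-1})-u_t,\,I),\qquad v_t=Q\big(\beta v_{t-1}+(g_t+a_t)^2/H\big).$$

Under $\tilde P$, the shadow has exactly the law of the second run.

Let $I_t$ indicate that $\|u_j\|\le1$ and $\|z_j\|_\infty\le2\sqrt\Lambda$ for all $j\le t$, with $I_{-1}=1$. When $I_t=1$, the steps so far are regular. In each coordinate the displacement in grid units is then

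$$\zeta=\Delta^{-1}\log\big(1+(g_t^2/v_{t-1}-1)/H\big),\qquad|\zeta|\le K\Lambda/n\le1/2.$$

The level moves up with probability $\zeta_+$ and down with probability $\zeta_-$, with moves off the grid suppressed.

**Steering in mean square** Both $x_t$ and $I_t$ are determined before the rounding at step $t$. A change of level multiplies $1/h$ by at most $K$. Hence

$$\mathbb E[I_tN_t(x_t)^2]\le(1+K\Lambda/n)\,\mathbb E[I_tN_{t-1}(x_t)^2].$$

By (3), $I_tN_{t-1}(e_t)=\tilde O(1/n)$. Together with (5) and Minkowski's inequality, this shows that (6) holds for

$$A_t^2=\mathbb E[I_tN_t(x_t)^2],\qquad B_t^2=\mathbb E[I_{t-1}\|d_t\|^2].$$

On $I_k=1$ we have $\|x_k\|=\|e_k\|=\tilde O(1/n)$. In the additional steps $a_t=x_{t-1}/h_{t-1}$, so by (3) each regular one at least halves $\|x\|$. Lemma A.1 therefore gives, summing over all steps,

$$\sum_t\mathbb E[I_{t-1}\|u_t\|^2]=\tilde O(1/n),\qquad\sum_t\mathbb E[I_{t-1}\|a_t\|^2]=\tilde O(1).\tag{11}$$

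By Markov's inequality and the Gaussian tail bound, all $I_t$ equal $1$ except with probability $\tilde O(1/n)$. In that case the final discrepancy satisfies $\|x\|\le2^{-\Lambda^2}$.

**The cost of sharing** Apply Lemma A.5 with indicator $I_{t-1}$ for the draw $g_t$ and $I_t$ for the draw $v_t$. The Gaussian draw has $\mathfrak h\le\|u_t\|^2/4$.

For the rounding, $\mathfrak h$ is at most the sum of its values over the coordinates. Fix one coordinate, and let $\zeta'$ be the displacement computed from $g_t+a_t$. Suppressing a move cannot increase $\mathfrak h$. Applying $(\sqrt p-\sqrt q)^2\le(p-q)^2/(p+q)$ to the three outcomes gives

$$\mathfrak h\le\frac{2(\zeta-\zeta')^2}{|\zeta|+|\zeta'|}.$$

We have $|\zeta-\zeta'|\le KG|a_t|/(H\Delta)$ and $|\zeta|\ge\big||g_t|-\sqrt{v_{t-1}}\big|/(KH\Delta)$. Since also $|\zeta|+|\zeta'|\ge|\zeta-\zeta'|$,

$$\mathfrak h\le\frac{K\Lambda}n\min\Big\{|a_t|,\ \frac{a_t^2}{\big||g_t|-\sqrt{v_{t-1}}\big|}\Big\}.$$

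The control $a_t$ is determined before $g_t$, whose conditional density is at most $1$. The conditional expectation of the minimum is thus at most $Ka_t^2(1+\log_+(1/|a_t|))$. Use this when $|a_t|\ge1/(Dn)$, and the bound $|a_t|$ otherwise. Summing over the coordinates, the rounding at step $t$ contributes at most

$$\tilde O(1/n)\,\big(\mathbb E[I_{t-1}\|a_t\|^2]+1/n\big)$$

to $S$. By (11), $S=\tilde O(1/n)$, and so $\mathrm{TV}(P,\tilde P)=\tilde O(n^{-1/2})$.

Under $P$, except with probability $\tilde O(1/n)$, the first run and the shadow end with equal levels and with models within $2^{-\Lambda^2}$. At least one step remains before time $\ell$. Lemma A.2, post-processing and the triangle inequality give $\mathsf A_b(\ell)=\tilde O(n^{-1/2})$.

**The lower bound** Take $D=1$ and $w_0=0$. Use $m=\lceil A\sqrt\ell\rceil$ losses $\mp cw$, followed by $\ell$ zero losses. Let $\phi$ be the standard Gaussian density. Uniformly in $H\ge2$ and $v\in[1/2,V]$, we have $|U(g)|\le2|g|$, $\mathbb EU(z)=0$, and

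$$\mathbb EU(c+z)=\int_0^\infty U(g)\big(\phi(g-c)-\phi(g+c)\big)\,dg\ge1/K.$$

So $\pm w_{m+\ell}$ is a drift of at least $m/K$ plus a martingale with variance at most $K(m+\ell)$. For $A$ large, Chebyshev's inequality shows that the two final laws are at least $1/2$ apart in TV. Changing the first $m$ losses one at a time, as in Appendix A.4, gives $\mathsf A_b(\ell)\ge1/(2m)\ge c_0\,\ell^{-1/2}$. ∎
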